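\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,pifont,framed}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{ICG: A Near-Optimal Incremental Gradient Method\\
for Decaying Curvature and Sparse Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present ICG, an incremental gradient method for composite convex sums of $n$ terms.
After $\Ot(N)$ passes its error is $\Ot\big(L_NR^2/(nN^{1+2/p})\big)$. Here $R$ bounds the
$\ell_p$ norm of a solution, $1\le p\le2$, and $L_N$ is the smoothness constant that
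remains once the $N$ stiffest directions are discarded. The method is told neither these
directions nor $L_N$, and the terms need not be quadratic or even differentiable.
Accelerated variance reduction corresponds to $p=2$ and $L_N=L$. We prove a matching lower
bound for all randomised methods. Up to logarithms, the gradient complexity of smooth
finite sums over an $\ell_1$ ball is therefore $n+n^{2/3}(LR^2/\epsilon)^{1/3}$, and that of
strongly convex finite sums is $\min_k\{n(k+1)+\sqrt{nL_k/\mu}\}$. The latter combines the
spectral bound of conjugate gradients with the full gain of variance reduction.
\end{abstract}

\section{Introduction}

Incremental gradient methods such as SAGA \cite{saga} minimise an average of $n$ smooth
convex terms much faster than batch methods do. Their accelerated successors reach an error
of order $Lr^2/(nN^2)$ after about $N$ passes \cite{catalyst,katyusha}, where $L$ is the
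smoothness constant and $r$ is the Euclidean distance to a solution. In terms of $L$ and $r$
this cannot be improved \cite{ws}. However, these two numbers are a poor description of the
problems for which SAGA was designed. Correlated features put most of the curvature in a
few directions, and an L1 regulariser confines the solution to a set far smaller than a
Euclidean ball. We determine how much an incremental method can gain from these properties.

We consider the objective
\[
F(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x),
\]
where each $f_i\colon\R^d\to\R$ is convex, $h$ is a known closed proper convex function,
and the minimum $F^*$ is attained. One \emph{evaluation} returns $f_i(x)$ and a subgradient
$f_i'(x)$ for a single $i$, and a \emph{pass} is $n$ evaluations. We assume that
$\|f_i'(x)\|\le G$ on $\dom h$, which can be arranged by restricting $h$ to a large ball.
The constant $G$ appears only inside logarithms. Unmarked norms are Euclidean, and
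$\|x\|_M^2=x^\top Mx$.

Curvature is described by a sequence of constants. For $k\ge0$ and $\eta\ge0$, let
$L_k(\eta)$ be the smallest $L\in[0,\infty]$ for which there is a subspace $V$ of dimension
at most $k$ with
\begin{equation}\label{eq:Lk}
f_i(x+v)\le f_i(x)+\ip{f_i'(x)}{v}+\frac L2\|v\|^2+\eta
\qquad\text{for all $i$, all $x$ and all $v\perp V$.}
\end{equation}
We write $L_k=L_k(0)$. Thus $L_0$ is the usual smoothness constant,
$L_0\ge L_1\ge\cdots$, and no smoothness is required along $V$. If $f_i''\preceq H$
everywhere for all $i$, then $L_k$ is at most the $(k+1)$-th eigenvalue of $H$. For linear
predictors $f_i(x)=\psi_i(\ip{a_i}{x})$ with $\psi_i''\le1$, it is at most
$\max_i\dist(a_i,V)^2$ for any $k$-dimensional $V$. The size of a compact convex set $K$ is
measured by its Gaussian width $w(K)=\E\max_{a\in K}\ip{\xi}{a}$, where
$\xi\sim\mathcal N(0,I)$.

Section~\ref{sec:alg} describes the incremental centre-of-gravity method, ICG, and states
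its rates. Section~\ref{sec:related} relates it to earlier methods, and
Section~\ref{sec:impl} discusses its arithmetic cost. The rates are proved in
Section~\ref{sec:theory}. Section~\ref{sec:lower} shows that no randomised method improves
on the smooth $\ell_p$ and strongly convex rates by more than logarithmic factors.
The theorems count evaluations, and treat computations involving only $h$ and $K$ as exact
and free. The gains concern problems that need many passes. We report no experiments and
make no claim about practical speed.

\section{ICG Algorithm}\label{sec:alg}

The inner loop keeps a table of affine minorants $\ell_i\le f_i$. Each entry is a
\emph{tangent} $x\mapsto f_i(\phi)+\ip{f_i'(\phi)}{x-\phi}$ at some earlier point $\phi$,
and its slope is denoted $\ell_i'$. The loop tries to compute a proximal step of $F$ in a
metric $M$. It returns either an approximate proximal point $z$, or a direction $q$ in
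which the metric is too weak.

\begin{framed}
\noindent\textbf{Inner loop}, with inputs $y\in\R^d$, $M\succ0$ and $\eta>0$.
Fill the table with the tangents at $z_0=\argmin_x\{h(x)+\frac12\|x-y\|_M^2\}$. Then repeat:
\begin{enumerate}
\item Compute $z=\argmin_x\{\frac1n\sum_i\ell_i(x)+h(x)+\frac12\|x-y\|_M^2\}$.
Write $e_i=f_i(z)-\ell_i(z)$.
\item With probability $1/n$, evaluate all terms at $z$, and return $z$ if
$\frac1n\sum_ie_i\le2\eta$.
\item Draw $j$ uniformly, evaluate $f_j$ at $z$, and set
$q=(f_j'(z)-\ell_j')/\sqrt{n(e_j+\eta)}$. If $\|q\|_{M^{-1}}>1$, return $q$.
\item If $e_j>\eta$, replace $\ell_j$ by the tangent at $z$.
\end{enumerate}
\end{framed}

The outer loop uses a compact convex set $K$ believed to lie near a solution, and a scale
$s>0$. They define the log-concave probability measure
\begin{equation}\label{eq:prior}
\pi(dx)\propto\exp\!\big(-\dist(x,K)^2/(2s^2)\big)\,dx,
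\end{equation}
which is Gaussian when $K$ is a point. We call $c$ a \emph{centre} of a convex set $C$ if
every halfspace with $c$ on its boundary contains at most $3/4$ of the $\pi$-mass of $C$.
The centroid of $\pi$ restricted to $C$ is a centre, because a halfspace containing the
mean of a log-concave distribution has probability at least $1/e$ \cite{lv}.

\begin{framed}
\noindent\textbf{ICG stage}, with inputs $x\in\dom h$, $K$, $s$, an integer $N\ge1$ and a
target error $\Delta>0$. Set
\[
\Lambda=\Big\lceil2\ln\big(400N\max\{1,G^2s^2/\Delta^2\}\big)\Big\rceil,\qquad
\theta=\frac1{N\Lambda},\qquad \eta=\frac{\theta\Delta}{8},\qquad
\lambda=\frac{N\Delta}{s^2}.
\]
Start with $M=\lambda I$ and $C=\R^d$, and perform $T=12N\Lambda$ rounds. In each round,
take a centre $c$ of $C$, run the inner loop at $y=(1-\theta)x+\theta c$, and make one of
three updates:
\begin{enumerate}
\item \emph{Metric.} If it returns a direction $q$, set $M\leftarrow M+qq^\top$.
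\item \emph{Descent.} If it returns $z$ with $F(z)\le F(x)-\theta\Delta/4$, set
$x\leftarrow z$.
\item \emph{Cut.} If it returns any other $z$, set $g=M(y-z)$ and
$C\leftarrow C\cap\{v:\ip{g}{v-c}\le0\}$.
\end{enumerate}
Return $x$.
\end{framed}

The full method runs stages with $\Delta=2^t\epsilon$ for $t=t_0,t_0-1,\dots,0$, where
$2^{t_0}\epsilon$ bounds the initial suboptimality. Each stage starts from the output of
the previous one, and the last output is denoted $\hat x$. The expected number of
evaluations is $\Ot(nN)$, with three logarithmic factors hidden. No smoothness constant is
among the inputs.

Suppose a solution lies within distance $r$ of $K$, and take
$s=\max\{w(K)/N,\,r/\sqrt N\}$. Then with probability one
\begin{equation}\label{eq:rate}
F(\hat x)-F^*\le\max\left\{\epsilon,\ \frac{12L_N\,w(K)^2}{nN^3},\
\frac{12L_N\,r^2}{nN^2}\right\}.
\end{equation}
Taking $K$ to be a point and using $L_N\le L_0$ recovers the accelerated rate. If a
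solution has $\ell_p$ norm at most $R$, with $1\le p\le2$, a suitable $K$ gives
\begin{equation}\label{eq:lp}
F(\hat x)-F^*\le\max\left\{\epsilon,\ \frac{24\ln(2d)\,L_NR^2}{nN^{1+2/p}}\right\}.
\end{equation}
For L1-regularised or L1-constrained problems with $L$-smooth terms, the cost of accuracy
$\epsilon$ thus falls from $\Ot(n+\sqrt{nLR^2/\epsilon})$ to
$\Ot(n+n^{2/3}(LR^2/\epsilon)^{1/3})$.

If $F$ is $\mu$-strongly convex, recentring $K$ at every stage gives linear convergence,
with
\begin{equation}\label{eq:sc}
\Ot\Big(\min_{k\ge0}\Big\{n(k+1)+\sqrt{nL_k/\mu}\Big\}\Big)
\end{equation}
evaluations. With $\kappa=L/\mu$, a decay $L_k\le L(k+1)^{-\beta}$ reduces the number of
passes from $\Ot(1+(\kappa/n)^{1/2})$ to $\Ot(1+(\kappa/n)^{1/(2+\beta)})$. An exponential
decay makes it polylogarithmic.

The method applies unchanged to non-smooth terms. If all subgradients lie within distance
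$G_N$ of some $N$-dimensional subspace, the error is at most $\epsilon$ or
\begin{equation}\label{eq:ns}
\Ot\left(\frac{G_N}{\sqrt n}\max\left\{\frac{w(K)}{N},\frac{r}{\sqrt N}\right\}\right).
\end{equation}
When $K$ is a point, this is the rate of stochastic subgradient descent with $G_N$ in place
of the Lipschitz constant.

\section{Related Work}\label{sec:related}

Each part of ICG has a precedent, which we identify in this section.
Figure~\ref{fig:table} gives an overview. To our knowledge, the finite-sum rates
\eqref{eq:rate}--\eqref{eq:ns}, their attainment without knowledge of $V$, and the matching
lower bound are new.

\begin{figure}[t]
\centering\small
\begin{tabular}{|lcccccc|}
\hline
 & ICG & SAGA & Katyusha & CG & Deflated SVRG & Batch \cite{mismatch}\\
Finite-sum speed-up & \cmark & \cmark & \cmark & \xmark & \cmark & \xmark\\
Accelerated & \cmark & \xmark & \cmark & \cmark & \cmark & \cmark\\
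Non-quadratic terms & \cmark & \cmark & \cmark & \xmark & \xmark & \cmark\\
Uses decaying curvature & \cmark & \xmark & \xmark & \cmark & \cmark & --\\
$1/N^3$ on the $\ell_1$ ball & \cmark & \xmark & \xmark & \xmark & \xmark & \cmark\\
Cheap steps & \xmark & \cmark & \cmark & \cmark & \cmark & --\\
\hline
\end{tabular}
\caption{\label{fig:table}Guarantees of the methods discussed. A cross means that the
standard analysis does not provide the property. A dash means that we make no comparison.}
\end{figure}

\subsection*{SAGA, Finito/MISO and SDCA}
Defazio, Bach and Lacoste-Julien \cite{saga} connect SAGA, Finito \cite{finito} and SDCA,
and describe SDCA as minimising a lower model built from stored tangents. Our inner loop is
a method of this family, essentially the MISO-Prox of \cite{catalyst}. Such methods need
$\Ot(n)$ steps when the condition number is $O(n)$. Step 3 tests this condition on the
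sampled term instead of assuming it.

The use of a lower model matters here. A stiff direction may belong to one term in $n$, and
may be invisible at all the points visited so far. The usual variance bounds for an
unbiased estimator then fail in the current metric. A table of minorants stays valid, and
its minimum value never decreases, however long that direction goes unnoticed.

\subsection*{Catalyst and Katyusha}
Catalyst \cite{catalyst} and the method of \cite{appa} accelerate an incremental method by
applying it to proximal subproblems with parameter about $L/n$. Katyusha \cite{katyusha}
accelerates directly. ICG follows the first pattern, but replaces the momentum sequence by
a sequence of centres. There is no conflict with the lower bound of \cite{ws}, whose
instances have dense solutions and on the order of $nN$ stiff directions.

\subsection*{Conjugate gradients and preconditioning}
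On a quadratic, conjugate gradients (CG) removes $k$ outlying eigenvalues at a cost of $k$
iterations \cite{al}. For least squares with explicit data, deflating the top singular
directions before running SVRG gives bounds of the form \eqref{eq:sc} \cite{gos,musco}.
Spectrum-dependent batch methods for functions with Lipschitz Hessians appear in
\cite{liu}.

Preconditioning alone does not extend these results to general convex losses. An upper
bound $H$ on the curvature is not also a lower bound, so in the metric $H$ the strong
convexity constant can be as small as $\mu/\|H\|$. The outer loop of ICG pays for
$\ln\det(M/\lambda)$ rather than for the largest eigenvalue of $M$. Repairing a model each
time a smoothness test fails is also the strategy of \cite{kos} for matrix games. Our count
of the repairs is a version of the determinant argument of online learning \cite{hak}.

\subsection*{Cutting planes and mismatched geometry}
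The cuts are those of the centre-of-gravity method, which can be implemented by sampling
\cite{bv}. Bubeck and Lee \cite{politician} combine centres with acceleration. The
principle that a failed descent step on a smooth function gives a cut with a margin is
also used in \cite{alldim}.

Guzm\'an \cite{guzman} asked whether a feasible set smaller than the Euclidean ball permits
faster rates. For a single function this is addressed in \cite{nondual,mismatch}, and the
case $n=1$, $L_N=L_0$ of \eqref{eq:lp} should be credited to that line of work. Applied to
a sum, a batch rate $LR^2/N^3$ costs $n(LR^2/\epsilon)^{1/3}$ evaluations, a factor
$n^{1/3}$ more than ICG. The measure \eqref{eq:prior} is known from convex geometry
\cite{vitale} and from universal coding \cite{mourtada}.

Dong et al.\ \cite{dong} minimise sums in which each term depends on a few \emph{known}
coordinates, at a cost of about one evaluation per coordinate of each term.
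Theorem~\ref{thm:lower} shows that an unknown direction can cost a constant fraction of a
pass.

\section{Implementation}\label{sec:impl}

The following remarks concern arithmetic, and are not used in the proofs.
\begin{itemize}
\item The matrix $M$ is $\lambda I$ plus a matrix of rank at most $T$. Dualising the
low-rank part turns step 1 into a concave problem in at most $T$ variables, whose gradient
requires one ordinary proximal operation of $h$.

\item Centroids need not be exact. Any point within distance $0.1$ of the centroid, in the
norm given by the inverse covariance, is a centre. Such a point can be found with high
probability by averaging samples from a log-concave sampler \cite{bv,lv}. When $K$ is a
point, only the span of the cut normals needs to be sampled, and it has dimension at most
$T$.

\item Consider linear predictors with a Lipschitz loss and $h=\frac\mu2\|\cdot\|^2$. Each
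table entry consists of two scalars. If the vectors $M^{-1}a_i$ and $(M+\mu I)^{-1}a_i$ are
stored, a table update costs $O(d)$ operations, and a metric update costs $O(nd)$ by the
Sherman--Morrison formula. Since $L_n=0$ we may take $N\le n$. The total is then $\Ot(ndN)$
operations, plus a sampling cost polynomial in $N$ and the logarithms.

\item With explicit data and $\psi_i''\le1$, the largest distance to $V$ can be replaced by
the average $\tau=\frac1n\sum_i\dist(a_i,V)^2$. Split term $i$ into
$\max\{1,\lceil\dist(a_i,V)^2/\tau\rceil\}$ equal parts. After rescaling, this is an
average of at most $2n$ terms with $L_k\le2\tau$, where $k=\dim V$. For the top principal
subspace, $\tau$ is the sum of the eigenvalues of $\frac1n\sum_ia_ia_i^\top$ beyond the
$k$-th. So $\Ot(1+k+\sqrt{\tau/(n\mu)})$ passes suffice for logistic regression, as they do
for ridge regression.

\item If the best $N$ is unknown, runs with $N=1,2,4,\dots$ can be interleaved and the best
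point kept. This costs one more logarithmic factor.
\end{itemize}

\section{Theory}\label{sec:theory}

We begin with three lemmas, which concern the inner loop, the growth of the metric, and the
mass that survives the cuts. They are proved in Appendix~\ref{app:lemmas}. The random
choices of the inner loop affect only the number of evaluations. The statements about
accuracy hold on every terminating run.

\begin{lem}\label{lem:inner}
Let $M\succeq\lambda I$. The inner loop makes at most
$3n+16n\ln(1+G^2/(\lambda\eta))$ evaluations in expectation. Moreover:
\begin{enumerate}
\item[(a)] If it returns $z$, then $g=M(y-z)$ satisfies
$F(v)\ge F(z)-2\eta+\ip{g}{v-z}$ for all $v$.
\item[(b)] If it returns $q$, then $\|q\|^2\le4G^2/(n\eta)$. If \eqref{eq:Lk} holds for
$V$, $L$ and $\eta$, then also $\dist(q,V)^2\le2L/n$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:det}
Let $V$ be a subspace of dimension at most $N$. Let $M_0=\lambda I$ and
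$M_t=M_{t-1}+q_tq_t^\top$ for $t=1,\dots,J$, where $\|q_t\|_{M_{t-1}^{-1}}>1$,
$\|q_t\|^2\le Q$ and $\dist(q_t,V)^2\le\lambda/3$. Then
\[
J\ln2\le\ln\det(M_J/\lambda)\le N\ln(1+JQ/\lambda)+J/3.
\]
\end{lem}

\begin{lem}\label{lem:mass}
Suppose $w(K)\le Ns$ and $\dist(u,K)\le\sqrt Ns$. Let $M\succeq\lambda I$ and
$a\ge\sqrt{2\lambda s^2\ln(4T)}$. For any collection of at most $T$ vectors $g_t$, the set
$S=\{\xi:|\ip{g_t}{\xi}|\le a\|g_t\|_{M^{-1}}\text{ for all }t\}$ satisfies
\[
\pi(u+S)\ge\tfrac12\,e^{-3N/2}\det(M/\lambda)^{-1/2}.
\]
\end{lem}

\begin{thm}\label{thm:stage}
A stage never increases $F$, and makes $O(nN\Lambda^2)$ evaluations in expectation.
Suppose that its inputs and some point $u\in\dom h$ satisfy
\[
F(x)-F(u)\le2\Delta,\qquad w(K)\le Ns,\qquad\dist(u,K)\le\sqrt Ns,
\]
and that, for the value of $\eta$ used by the stage,
\begin{equation}\label{eq:cond}
\Delta\ge\frac{6L_N(\eta)\,s^2}{nN}.
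\end{equation}
Then the output $x^+$ satisfies $F(x^+)-F(u)\le\Delta$.
\end{thm}

\begin{proof}
Put $\zeta=\max\{1,G^2s^2/\Delta^2\}$. Since $\Lambda\ge12$, we have
$\Lambda^2\le e^{\Lambda/2}$. The choice of parameters therefore gives
\begin{equation}\label{eq:log}
400N\zeta\Lambda^2\le e^\Lambda,\qquad \frac{G^2}{\lambda\eta}\le8\Lambda\zeta .
\end{equation}
By Lemma~\ref{lem:inner}, each round costs at most $3n+16n\Lambda\le17n\Lambda$ evaluations
in expectation. This proves the cost bound. The point $x$ changes only at descents, so $F$
does not increase.

Assume now that $F(x^+)-F(u)>\Delta$. Then $F(x)-F(u)>\Delta$ throughout the stage. We
count the rounds of each type and show that there are fewer than $T$ in total.

\emph{Descents.} Each one lowers $F$ by at least $\theta\Delta/4$, and the total decrease
is less than $\Delta$. So there are fewer than $4/\theta=4N\Lambda$ descents.

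\emph{Metric updates.} Let $J\le T$ be their number, and let $\bar M$ be the final metric.
Take $V$ from the definition of $L_N(\eta)$. Condition \eqref{eq:cond} says that
$2L_N(\eta)/n\le\lambda/3$. By Lemma~\ref{lem:inner}(b), Lemma~\ref{lem:det} applies with
$Q=4G^2/(n\eta)$. By \eqref{eq:log},
$1+JQ/\lambda\le1+384N\zeta\Lambda^2\le e^\Lambda$. Hence $J(\ln2-\frac13)\le N\Lambda$,
and so
\begin{equation}\label{eq:J}
J\le3N\Lambda,\qquad\ln\det(\bar M/\lambda)\le2N\Lambda .
\end{equation}

\emph{Cuts.} Consider a round that ends in a cut. Apply Lemma~\ref{lem:inner}(a) at $v=x$
and at $v=u$, and combine the two inequalities with weights $1-\theta$ and $\theta$. We
have $(1-\theta)x+\theta u=y-\theta(c-u)$ and $\ip{g}{y-z}=\|g\|_{M^{-1}}^2$. Therefore
\begin{align*}
\theta\ip{g}{c-u}
&\ge\big[F(z)-F(x)\big]+\theta\big[F(x)-F(u)\big]-2\eta+\|g\|_{M^{-1}}^2\\
&>-\frac{\theta\Delta}4+\theta\Delta-\frac{\theta\Delta}4+\|g\|_{M^{-1}}^2 .
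\end{align*}
In particular $g\ne0$. Put $a=\sqrt{2\Delta/\theta}$. The inequality of arithmetic and
geometric means, followed by $M\preceq\bar M$, gives
\begin{equation}\label{eq:margin}
\ip{g}{c-u}\ge\frac\Delta2+\frac{\|g\|_{M^{-1}}^2}{\theta}
\ge a\|g\|_{M^{-1}}\ge a\|g\|_{\bar M^{-1}} .
\end{equation}
Let $S$ be the set of Lemma~\ref{lem:mass} for $\bar M$, $a$ and the normals of all the
cuts. By \eqref{eq:margin}, no cut removes a point of $u+S$. The lemma applies because
$a^2=2\lambda s^2\Lambda$ and $4T\le e^\Lambda$. It is a deterministic statement, so the
dependence of $\bar M$ and the normals on the run is harmless.

Each cut multiplies $\pi(C)$ by at most $3/4$. If there are $B$ cuts, then by \eqref{eq:J}
\[
(3/4)^B\ge\pi(C)\ge\pi(u+S)\ge\tfrac12\,e^{-3N/2-N\Lambda}.
\]
Since $\Lambda\ge12$, this gives $B\le5N\Lambda$.

The stage therefore has fewer than $(4+3+5)N\Lambda=T$ rounds, a contradiction.
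\end{proof}

\begin{cor}\label{cor:convex}
The bounds \eqref{eq:rate} and \eqref{eq:lp} hold. The expected number of evaluations is
$O(nN\Lambda_\epsilon^2(t_0+1))$, where $\Lambda_\epsilon$ is the value of $\Lambda$ at
$\Delta=\epsilon$.
\end{cor}

\begin{proof}
Let $u$ be a solution within distance $r$ of $K$, and put $\Delta^*=6L_Ns^2/(nN)$. Note
that $L_N(\eta)\le L_N$. By induction on the stages, every stage with $\Delta\ge\Delta^*$
ends with error at most $\Delta$. The last such stage has
$\Delta\le\max\{\epsilon,2\Delta^*\}$, and later stages do not increase $F$. If there is no
such stage, the initial error is already below $\Delta^*$. This proves \eqref{eq:rate}.

Now let $\|u\|_p\le R$. By H\"older's inequality, the $N$ entries of $u$ largest in
magnitude have $\ell_1$ norm at most $RN^{1-1/p}$. The other entries are at most
$RN^{-1/p}$ in magnitude, so their squared Euclidean norm is at most $R^2N^{1-2/p}$. Apply
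\eqref{eq:rate} with $K$ the $\ell_1$ ball of radius $RN^{1-1/p}$ and $r=RN^{1/2-1/p}$. The
unit $\ell_1$ ball has width $\E\|\xi\|_\infty\le\sqrt{2\ln(2d)}$, and \eqref{eq:lp}
follows.
\end{proof}

For linear convergence, quadratic growth is enough.

\begin{cor}\label{cor:sc}
Suppose $F(x)-F^*\ge\frac\mu2\dist(x,X^*)^2$ for all $x$, where $X^*$ is the solution set.
With $K$ and $s$ chosen afresh at each stage, ICG reaches accuracy $\epsilon$ using
$\Ot(nN)$ evaluations in expectation in either of the following cases:
\begin{enumerate}
\item[(a)] $24L_N\le n\mu N^2$;
\item[(b)] the solution is unique, it has at most $\sigma$ non-zero entries, and
$384\,\sigma\ln(2d)L_N\le n\mu N^3$.
\end{enumerate}
Case (a) gives \eqref{eq:sc}. Case (b) gives $\Ot(n+n^{2/3}(\sigma L_0/\mu)^{1/3})$.
\end{cor}

\begin{proof}
Suppose a stage starts at $x$ with error at most $2\Delta$. The nearest solution $u$
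satisfies $\|x-u\|^2\le4\Delta/\mu$.

In case (a), take $K=\{x\}$ and $s^2=4\Delta/(\mu N)$. All the hypotheses of
Theorem~\ref{thm:stage} then hold. For any $k$, the condition in (a) is met by
$N=k+1+\lceil\sqrt{24L_k/(n\mu)}\rceil$, because $L_N\le L_k$.

In case (b), let $\tilde x$ be a nearest $\sigma$-sparse vector to $x$. Then $u-\tilde x$
is $2\sigma$-sparse and has norm at most $2\|x-u\|$. So $u$ lies in the $\ell_1$ ball $K$
of radius $4\sqrt{2\sigma\Delta/\mu}$ around $\tilde x$. Theorem~\ref{thm:stage} applies
with $s^2=64\sigma\ln(2d)\Delta/(\mu N^2)$.
\end{proof}

\begin{cor}\label{cor:holder}
Let $\alpha\in[0,1]$, and suppose that some subspace $V$ of dimension at most $N$ satisfies
\[
f_i(x+v)\le f_i(x)+\ip{f_i'(x)}{v}+\frac{A}{1+\alpha}\|v\|^{1+\alpha}
\qquad\text{for all $i$, all $x$ and all $v\perp V$.}
\]
Then the run that gives \eqref{eq:rate} also satisfies
\[
F(\hat x)-F^*\le\max\left\{\epsilon,\
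\frac{16\sqrt{\Lambda_\epsilon}\,A\,s^{1+\alpha}}{n^{(1+\alpha)/2}N^{\alpha}}\right\}.
\]
The case $\alpha=0$, $A=2G_N$ is \eqref{eq:ns}.
\end{cor}

\begin{proof}
As in \cite{universal}, Young's inequality gives
$L_N(\eta)\le A^{2/(1+\alpha)}\eta^{-(1-\alpha)/(1+\alpha)}$. Substituting
$\eta=\Delta/(8N\Lambda)$, we see that \eqref{eq:cond} holds whenever
\[
\Delta\ge A\,s^{1+\alpha}\Big(\frac{6}{nN}\Big)^{(1+\alpha)/2}(8N\Lambda)^{(1-\alpha)/2}.
\]
The right side is at most
$\Delta^*=8\sqrt{\Lambda_\epsilon}\,As^{1+\alpha}n^{-(1+\alpha)/2}N^{-\alpha}$. Conclude as
in Corollary~\ref{cor:convex}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

A method may now be any randomised procedure. It knows $h$, and it may evaluate any term at
any point of $\R^d$.

\begin{thm}\label{thm:lower}
Let $n,m\ge1$ be integers, let $L,s,\nu>0$, and put $\mu=L/(256nm^2)$. Let $h$ equal
$\frac\mu2\|x\|^2$ on the ball of radius $s\sqrt m$, and $+\infty$ outside it. In a
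dimension polynomial in $n$, $m$ and $1+L/\nu$, there is a distribution over convex terms
$f_1,\dots,f_n$ with the following properties.
\begin{enumerate}
\item[(i)] $L_0\le L$ and $L_m\le\nu$.
\item[(ii)] The solution has at most $m$ non-zero entries, all in $[0,s]$, and
$F(0)-F^*\le Ls^2/(16nm)$.
\item[(iii)] For every method that makes at most $nm/4$ evaluations, the output satisfies
$F(\hat x)-F^*\ge Ls^2/(256nm)$ with probability at least $1/4$.
\end{enumerate}
If evaluations are confined to $\dom h$, as those of ICG are, one may take $\nu=0$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. To compare with the upper bounds, prescribe any
non-increasing sequence of finite bounds $L_k$ with a positive infimum $\nu$, however
small.

For the $\ell_p$ class, take $L=L_{m-1}$ and $s=Rm^{-1/p}$. The instances respect all the
prescribed bounds, and their solutions have $\ell_p$ norm at most $R$. After $m/4$ passes,
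every method has error at least
\[
\frac{L_{m-1}R^2}{256\,n\,m^{1+2/p}}
\]
with probability at least $1/4$. This matches \eqref{eq:lp}, for every such sequence and
every $p\in[1,2]$, up to logarithmic factors in the number of passes.

For the strongly convex class, suppose $L_0\ge256n\mu$. Otherwise SAGA already needs only
$\Ot(1)$ passes. Let $m$ be the largest integer with $L_{m-1}\ge256n\mu m^2$, and take
$L=256n\mu m^2$. Reliably reducing the initial error by a factor greater than $16$ then
needs more than $nm/4$ evaluations. By the maximality of $m$,
\[
n(m+1)+\sqrt{nL_m/\mu}\le17n(m+1)\le34nm .
\]
So \eqref{eq:sc} is also optimal up to logarithmic factors. By Markov's inequality, both
conclusions extend to methods that are always accurate and are charged their expected
number of evaluations.

These lower bounds use a large dimension and an unknown subspace $V$. We do not claim
optimality when $V$ is given, for general sets $K$, or for Corollaries~\ref{cor:sc}(b) and
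\ref{cor:holder}.

\begin{thebibliography}{99}\small
\bibitem{saga} A.~Defazio, F.~Bach and S.~Lacoste-Julien. SAGA: A fast incremental gradient
method with support for non-strongly convex composite objectives. NIPS, 2014.
\bibitem{catalyst} H.~Lin, J.~Mairal and Z.~Harchaoui. A universal catalyst for first-order
optimization. NIPS, 2015.
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic
gradient methods. STOC, 2017.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite
objectives. NIPS, 2016.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem{mismatch} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov
and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry.
arXiv:2609.32910, 2026.
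\bibitem{finito} A.~Defazio, T.~Caetano and J.~Domke. Finito: A faster, permutable
incremental gradient method for big data problems. ICML, 2014.
\bibitem{appa} R.~Frostig, R.~Ge, S.~Kakade and A.~Sidford. Un-regularizing: Approximate
proximal point and faster stochastic algorithms for empirical risk minimization. ICML, 2015.
\bibitem{al} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned
conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.
\bibitem{gos} A.~Gonen, F.~Orabona and S.~Shalev-Shwartz. Solving ridge regression using
sketched preconditioned SVRG. ICML, 2016.
\bibitem{musco} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru and D.~Woodruff. Spectrum
approximation beyond fast matrix multiplication: Algorithms and hardness. ITCS, 2018.
\bibitem{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms
with adaptive subspace search for instance-faster optimization. Preprint, 2023.
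\bibitem{kos} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving zero-sum games with fewer
matrix-vector products. FOCS, 2025.
\bibitem{hak} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online
convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{bv} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks.
\emph{Journal of the ACM}, 51, 2004.
\bibitem{politician} S.~Bubeck and Y.~T.~Lee. Black-box optimization with a politician.
ICML, 2016.
\bibitem{alldim} Optimal oracle complexity across all dimensions with quadratic work per
iteration. arXiv:2612.37288, 2026.
\bibitem{guzman} C.~Guzm\'an. Open problem: The oracle complexity of smooth convex
optimization in nonstandard settings. COLT, 2015.
\bibitem{nondual} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio and M.~Molina. The
first-order oracle complexity of Lipschitz convex optimization in nondual settings.
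arXiv:2609.20687, 2026.
\bibitem{vitale} R.~Vitale. The Wills functional and Gaussian processes. \emph{Annals of
Probability}, 24, 1996.
\bibitem{mourtada} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity.
Preprint, 2023.
\bibitem{dong} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan and G.~Ye. Decomposable
non-smooth convex optimization with nearly-linear gradient oracle complexity.
arXiv:2208.03811, 2022.
\bibitem{universal} Y.~Nesterov. Universal gradient methods for convex optimization
problems. \emph{Mathematical Programming}, 152, 2015.
\bibitem{mcmullen} P.~McMullen. Inequalities between intrinsic volumes. \emph{Monatshefte
f\"ur Mathematik}, 111, 1991.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. Thinking inside the ball:
Near-optimal minimization of the maximal loss. COLT, 2021.
\end{thebibliography}

\appendix

\section{Lemmas}\label{app:lemmas}

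\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Write $\bar\ell=\frac1n\sum_i\ell_i$, $\bar e=\frac1n\sum_ie_i$ and
$\delta_j=f_j'(z)-\ell_j'$. All evaluations take place in $\dom h$.

(a) The optimality of $z$ in step 1 says that $g$ is a subgradient of $\bar\ell+h$ at $z$.
We also have $F\ge\bar\ell+h$ and $(\bar\ell+h)(z)=F(z)-\bar e\ge F(z)-2\eta$.

(b) The first bound follows from $\|\delta_j\|\le2G$ and $e_j\ge0$. For $v\perp V$, the
inequality $\ell_j\le f_j$ and \eqref{eq:Lk} give
\[
0\le(f_j-\ell_j)(z+v)\le e_j+\eta+\ip{\delta_j}{v}+\frac L2\|v\|^2 .
\]
Minimising over $v\perp V$ yields $\dist(\delta_j,V)^2\le2L(e_j+\eta)$.

It remains to bound the cost. Let $\Psi$ be the function minimised in step 1, and put
\[
\Gamma=\min_x\big\{F(x)+\tfrac12\|x-y\|_M^2\big\}-\min_x\Psi(x).
\]
Then $0\le\Gamma\le\bar e$, where the upper bound comes from evaluating the first
expression at $z$. In the first iteration, $z$ and $z_0$ minimise $\lambda$-strongly convex
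functions that differ by an affine function of slope at most $G$. So
$\|z-z_0\|\le G/\lambda$. Since $e_i\le\ip{f_i'(z)-f_i'(z_0)}{z-z_0}$, initially
$\Gamma\le2G^2/\lambda$.

Strong convexity gives $\Psi(x)\ge\Psi(z)+\frac12\|x-z\|_M^2$. A replacement in step 4 adds
$(e_j+\ip{\delta_j}{x-z})/n$ to $\Psi$. It therefore lowers $\Gamma$ by at least
\[
\frac{e_j}n-\frac{\|\delta_j\|_{M^{-1}}^2}{2n^2}\ge\frac{e_j-\eta}{2n}>0,
\]
where we used that step 3 did not return. Thus $W=\ln(1+\Gamma/(2\eta))$ is non-negative,
never increases, and starts at no more than $\ln(1+G^2/(\lambda\eta))$.

Call an iteration \emph{regular} if $\bar e>2\eta$ and no index $j$ would cause a return in
step 3. This is determined by the table at the start of the iteration. In a regular
iteration the expected decrease of $\Gamma$ is at least
\[
\frac1n\sum_j\frac{(e_j-\eta)_+}{2n}\ge\frac{\bar e-\eta}{2n}\ge\frac{\bar e}{4n}
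\ge\frac{\Gamma+2\eta}{8n}.
\]
By concavity of the logarithm, $W$ then decreases by at least $1/(8n)$ in expectation. So
the expected number of regular iterations is at most $8n\ln(1+G^2/(\lambda\eta))$.

Every other iteration ends the loop with probability at least $1/n$, so the expected number
of these is at most $n$. An iteration makes at most two evaluations in conditional
expectation, and filling the table takes $n$ more.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Each update multiplies the determinant by $1+\|q_t\|_{M_{t-1}^{-1}}^2>2$, which gives the
lower bound. For the upper bound, write $M_J/\lambda$ in blocks along $V$ and $V^\perp$.
The determinant of a positive definite matrix is at most the product of the determinants of
its diagonal blocks. The block on $V$ has at most $N$ eigenvalues, each at most
$1+JQ/\lambda$. The block on $V^\perp$ is $I+E$ with $E\succeq0$ and
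$\operatorname{tr}E\le J/3$. Finally, $\ln\det(I+E)\le\operatorname{tr}E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
We use McMullen's bound on the Wills functional \cite{mcmullen,vitale}. It states that
every non-empty compact convex $K\subset\R^d$ satisfies
\[
\frac{\int\exp(-\frac12\dist(x,K)^2)\,dx}{\int\exp(-\frac12\|x\|^2)\,dx}\le e^{w(K)}.
\]
Let $\gamma=\mathcal N(0,s^2I)$, and write $u=u_0+v$ with $u_0\in K$ and
$\|v\|^2\le Ns^2$. Apply the bound to $K/s$ and use $\dist(x,K)\le\|x-u_0\|$. This shows
that $\pi(u+S)\ge e^{-N}\gamma(v+S)$. Since $S=-S$,
\[
\gamma(v+S)=e^{-\|v\|^2/(2s^2)}\int_S\cosh\big(\ip{v}{\xi}/s^2\big)\,\gamma(d\xi)
\ge e^{-N/2}\gamma(S).
\]
Now let $\gamma'=\mathcal N(0,\lambda s^2M^{-1})$. As $M\succeq\lambda I$, the density of
$\gamma'$ is at most $\det(M/\lambda)^{1/2}$ times that of $\gamma$. Under $\gamma'$, the
variable $\ip{g_t}{\xi}$ is a centred Gaussian with variance
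$\lambda s^2\|g_t\|_{M^{-1}}^2$. A union bound gives
\[
\gamma'(S)\ge1-2Te^{-a^2/(2\lambda s^2)}\ge\tfrac12 .
\]
Hence $\gamma(S)\ge\frac12\det(M/\lambda)^{-1/2}$, and the lemma follows.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We use a chain whose links are flat near zero, as in \cite{ws}, and give each link to a
random term, as is done for a maximum of losses in \cite{ball}. A cut-off far from the
origin handles large queries while adding almost no curvature. By rescaling we may assume
$s=1$, and by decreasing $\nu$ we may assume $\nu\le\mu$.

\paragraph{The instance.}
Let $\psi$ vanish on $(-\infty,0]$ and have a continuous second derivative with values in
$[0,1]$, supported in $[0,\frac1{2m}]$. Choose $\psi''$ close enough to the indicator of
this interval that $\psi(\frac1{2m})\ge\frac1{16m^2}$. Then $\psi$ is convex and
$0\le\psi'\le\frac1{2m}$.

Draw distinct coordinates $j_1,\dots,j_m$ uniformly from $\{1,\dots,d\}$. Independently,
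draw independent uniform owners $i_1,\dots,i_m$ from $\{1,\dots,n\}$. With $b=\frac1{4m}$
and the convention $x_{j_0}=1$, define
\[
g_i(x)=\frac L8\sum_{t:\,i_t=i}\psi(x_{j_{t-1}}-x_{j_t}-b),\qquad
f_i(x)=\chi(x/\rho)\,g_i(x)+\frac\nu4\|x\|^2 .
\]
We call the summand with index $t$ \emph{link} $t$. The function $\chi$ is radial and
$C^2$, takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball
of radius $2$. Its gradient and Hessian are bounded in norm by an absolute constant. The
radius $\rho\ge\sqrt m$ is chosen next.

\paragraph{Property (i).}
Let $P$ be the orthogonal projector onto the coordinates $j_1,\dots,j_m$. Each coordinate
occurs in at most two links, so $0\preceq g_i''\preceq\frac L2P$. We also have
$\|g_i'\|\le L$ and $0\le g_i(0)\le L$, so $|g_i(x)|\le3L\rho$ when $\|x\|\le2\rho$. By the
product rule, the Hessian of $\chi(x/\rho)g_i(x)$ differs from $\chi(x/\rho)g_i''(x)$ by at
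most $c_0L/\rho$ in operator norm, where $c_0$ is an absolute constant. Taking
$\rho=\max\{\sqrt m,2c_0L/\nu\}$ gives
\[
0\preceq f_i''\preceq\frac L2P+\nu I .
\]
So the terms are convex, and (i) holds because $\nu\le L/2$.

\paragraph{Property (ii).}
On $\dom h$ the cut-off equals one, and
\[
F(x)=\frac L{8n}\sum_{t=1}^m\psi(x_{j_{t-1}}-x_{j_t}-b)
+\Big(\frac\mu2+\frac\nu4\Big)\|x\|^2 .
\]
Clip each $x_{j_t}$ to $[0,1]$ and set the other coordinates to zero. This increases no
link, and it strictly decreases the norm unless it leaves $x$ unchanged. So the solution
has the stated form. Moreover $F^*\ge0$ and $F(0)=\frac L{8n}\psi(1-b)\le\frac L{16nm}$.

\paragraph{A good output must find the last coordinate.}
The point with $x_{j_t}=1-tb$ and zeros elsewhere lies in $\dom h$ and makes every link
vanish. Hence $F^*\le\mu m=L/(256nm)$. On the other hand, suppose $x\in\dom h$ has
$x_{j_m}\le\frac14$. The $m$ arguments of $\psi$ sum to $1-x_{j_m}-mb\ge\frac12$. By
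Jensen's inequality, $F(x)\ge\frac{Lm}{8n}\psi(\frac1{2m})\ge\frac L{128nm}$. Therefore
\begin{equation}\label{eq:gap}
F(x)-F^*\ge\frac L{256nm}\qquad\text{if $x_{j_m}\le\tfrac14$ or $x\notin\dom h$.}
\end{equation}

\paragraph{Property (iii).}
Condition on the internal randomness of the method. We run it against a simulated oracle,
which keeps a counter $t$ of disclosed links, initially zero. On a query $(i,x)$, the
oracle first checks whether $t<m$ and $i=i_{t+1}$. If so, it increases $t$ by one and
discloses $j_t$. It then returns the value and gradient of $f_i$ with all links of index
greater than $t$ deleted.

Call a query or output point $x$ \emph{lucky} if $\|x\|\le2\rho$ and $|x_{j_{t'}}|>b/2$ for
some $j_{t'}$ that was undisclosed when $x$ was chosen. At a query that is not lucky, the
simulated answer is the true one. This is clear if $\|x\|>2\rho$. Otherwise, let $t$ be the
counter before the query. If term $i$ owns link $t+1$, that link is not deleted. So each
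deleted link of term $i$ has index at least $t+2$, and involves two undisclosed
coordinates. Its argument is at most zero, so its value and gradient vanish.

In the simulated run, each undisclosed coordinate is, given the past, uniform over at least
$d-m$ possibilities. A point of norm at most $2\rho$ has at most $(4\rho/b)^2$ entries
exceeding $b/2$ in magnitude. The probability that some query or the output is lucky is
therefore at most
\[
\Big(\frac{nm}4+1\Big)\frac{m\,(4\rho/b)^2}{d-m}.
\]
We choose $d$ to make this at most $1/12$.

After the method stops, continue the simulated run by querying the terms cyclically. Let
$W_t$ be the number of queries after disclosure $t-1$, up to and including disclosure $t$.
Given the history at disclosure $t-1$, the owner $i_t$ is uniform. Until it is queried, the
answers do not depend on it. So the conditional probability that $W_t\le k$ is at most
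$k/n$, and
\[
\E(n-W_t)_+=\sum_{k=1}^{n-1}\Pr(W_t\le k)\le\frac n2 .
\]
If $\sum_tW_t\le nm/4$, then $\sum_t(n-W_t)_+\ge3nm/4$. By Markov's inequality this has
probability at most $2/3$.

With probability at least $1-\frac23-\frac1{12}=\frac14$, the coordinate $j_m$ is still
undisclosed when the method stops, and no point is lucky. On this event the true and
simulated runs coincide. The output then has $\|\hat x\|>2\rho$ or
$|\hat x_{j_m}|\le b/2\le\frac14$, and \eqref{eq:gap} proves (iii).

If queries are confined to $\dom h$, the same argument applies with $f_i=g_i$, $\nu=0$ and
$\rho=\sqrt m$, in a dimension polynomial in $n$ and $m$. \qed

\end{document}
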